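# Shuffle the Jury: Label-Free Verdicts Without Competence or Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

A jury of language models shares its mistakes, and its best member changes from one question to the next. We ask when agreement can nevertheless reveal the true answer. We leave the set of correct experts arbitrary and assume only that errors are *anonymous*: how the mistaken experts split among wrong answers does not depend on their names. On questions with a bounded number of answers, where a fixed share of experts backs neither leading answer, we prove that the truth can be certified without labels if and only if real testimony can be told from testimony with shuffled names. The proof is a reduction. Any test that accepts shuffled testimony with probability $\eta$ yields a rule that answers whenever the test accepts and gives a wrong answer with probability at most $2K\eta^{r/2}$. Here $K$ is the number of distinct answers and $r$ is the share of experts outside the two largest camps. As $\eta\to0$ the exponent improves to $r/(1+r)$, which is optimal. We also determine exactly what unlabelled testimony identifies in a jury of any size.

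## 1 Introduction

Rozza et al. (2026) propose treating an ensemble of language models as a jury whose credibility is inferred from its own testimony. They prove that in the one-coin Dawid–Skene model with at least three options, reliabilities are identifiable even if nobody beats chance. The proof requires a fixed answer space, fixed reliabilities and independent, uniform errors.

Their experiments depart from all three assumptions. Arithmetic answers are open-ended. One model scores 76.5% on multiple choice and 57.5% on arithmetic, while another scores 38.3% and 74.2%. Mistaken models agree more often than the model predicts. Their fitted posterior has mean confidence 0.991 at an accuracy of 76.9%.

One of their measurements suggests another approach. The excess agreement on wrong answers is 10.3 points within a pre-training lineage and 11.6 points across lineages. In that pool, identity matters greatly for *whether* an expert is wrong, while lineage says little about *whom it joins* when wrong. We take an idealised form of this asymmetry as our only assumption. The majority may always be wrong, and the set of correct experts may be chosen adversarially.

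Our contributions are threefold. (1) We turn any test that distinguishes real from name-shuffled testimony into a rule for finding the truth. Its error guarantee holds question by question, has the optimal exponent and does not depend on the number of experts. (2) We show that such a test is also necessary for certified verdicts. (3) We show that testimony determines the joint law of the truth and the agreement pattern up to a weighted vote. Labels are therefore needed only for first-order averages.

## 2 Related work

**Label-free aggregation.** The model of Dawid and Skene (1979) has a sharp statistical theory (Gao et al., 2016; Bonald and Combes, 2017). Related estimators have been developed for language models (Ai et al., 2026; Rozza et al., 2026). Extensions allow ordered abilities and difficulties (Shah et al., 2016), task types (Kim et al., 2021), item-specific confusion (Zhou et al., 2015; Jeong and Chung, 2023), dependent groups (Jaffe et al., 2016) or independence given covariates (Egami and Shin, 2026). All of these restrict who is right. We restrict only how the wrong experts split, so our model contains the one-coin model but not general confusion matrices. Separating correctness from the choice of distractor is familiar in psychometrics (Suh and Bolt, 2010).

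**Shared errors.** Language models make correlated mistakes (Kim et al., 2025; Kohli, 2026). For binary reports with unrestricted dependence, even the prevalence of the true class is unidentified (Chen et al., 2026; see also Gorbett et al., 2026). Our results show what a third answer changes.

**Jury theorems.** Extensions of Condorcet's theorem to correlated votes retain a competence assumption (Ladha, 1992). Prelec et al. (2017) overturn a wrong majority by eliciting predictions of other people's answers. We use the answers alone.

**Classical roots.** Training against shuffled data is the idea of permutation-contrastive learning (Hyvärinen and Morioka, 2017). Proposition 1 uses the rank argument of Monte Carlo tests (Besag and Clifford, 1989).

Our main tool is a hypercontractive inequality for random disjoint sets. Its proof uses the standard entropy formulation (Ahlswede and Gács, 1976; Carlen and Cordero-Erausquin, 2009) and a critical-point analysis in the spirit of Nair and Wang (2016). Related inequalities on slices come from log-Sobolev estimates (Lee and Yau, 1998; Filmus et al., 2018; Salez, 2020), whose constants deteriorate when a part is small. We need a sharp exponent that is uniform in the sizes, and prove it directly.

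## 3 Method

Section 3.1 states the assumption, Section 3.2 describes what is learned, and Section 3.3 gives the rule. Logarithms are natural.

### 3.1 What we assume about testimony

There are $N$ experts. On a question, those who give the same answer form a *camp*. The *testimony* $\Pi$ is the partition of the experts into camps. Its *tally* $t=(k_1\ge\dots\ge k_K)$ lists the camp sizes. For $K\ge2$ put

$$r=1-\frac{k_1+k_2}{N}.$$

Both $K$ and $r$ are observed, and $r>0$ exactly when $K\ge3$.

The unobserved set $S$ of correct experts is either a camp or empty. A *world* is a joint law of $(\Pi,S)$.

Let $U_t$ be the uniform law on partitions with tally $t$. It is obtained by shuffling all names. Let $U_t^B$ be the uniform law on those partitions that have $B$ as a camp. It is obtained by shuffling the names outside $B$. Set $U_t^\varnothing=U_t$.

**Definition.** A world is *anonymous* if, given $t$ and $S$, the testimony has law $U_t^S$.

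For example, let each question have its own answer space, its own distribution $\nu$ over wrong answers and its own correct set $S$, with any dependence among them. If the mistaken experts draw independently from $\nu$, the world is anonymous. Indeed, the law of $\Pi$ given $(t,S)$ is invariant under permutations of the experts outside $S$, and these act transitively on the possible partitions. This allows arbitrary difficulty, specialisation and question-specific lures.

A *rule* sees $\Pi$ and either abstains or returns a camp, its *verdict*. It is *$\tau$-sound* if, in every anonymous world, it returns a wrong verdict with probability at most $\tau$. Equivalently, this bound holds under every $U_t^S$.

With two camps, $U_t^B$ is a point mass for each camp $B$. A $\tau$-sound rule then gives a verdict with probability at most $2\tau$. Three camps are therefore necessary.

### 3.2 Telling real testimony from shuffled testimony

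A *test* accepts a partition $\Pi$ with some probability $A(\Pi)$, using fresh randomness at each call. It has *level $\eta$* on $t$ if $\mathbb E_{U_t}A\le\eta$. When no tally is named, the bound is required on every tally.

No labels are needed to build a test. Train any classifier on earlier questions to score real partitions above shuffled ones. Accept $\Pi$ if it scores strictly higher than each of $\lceil1/\eta\rceil-1$ fresh shuffles. By exchangeability this test has level $\eta$, whatever the quality of the classifier. From now on the test is fixed.

### 3.3 The shuffle rule

Reshuffling around the true camp reproduces the law of real testimony. Reshuffling around a wrong camp breaks up the true one. A single reshuffle need not separate the two cases, because a wrong camp lies in the complement of $S$ and may be conspicuous for that reason. We therefore iterate, and compare how long the trace lasts.

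Fix an integer $M\ge1$. The *tree* of a set $B$ is grown as follows.

1. Draw $M$ independent partitions from $U_t^B$ and test each.
2. In every accepted partition, each camp other than $B$ becomes a child of $B$.
3. Grow the children's trees independently in the same way.

**The shuffle rule.** Test the observed testimony. If it is rejected, abstain. Otherwise grow an independent tree from each camp and return a camp whose tree is tallest.

**Proposition 1 (Soundness).** *Suppose all trees are almost surely finite. For every nonempty $S$, if $\Pi\sim U_t^S$, the probability of a wrong verdict is at most $1/(M+1)$.*

*Proof.* Give a partition containing $S$ the value $0$ if it is rejected. Otherwise its value is one plus the greatest height of the trees grown from its camps other than $S$. Let $W_0$ be the value of the observed partition, and let $W_1,\dots,W_M$ be the values of the draws at the root $S$. These variables are independent and identically distributed.

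The tree of $S$ has height $\max_{i\ge1}W_i$. A wrong verdict requires acceptance and another camp with a tree at least as tall, so $W_0>\max_{i\ge1}W_i$. By symmetry this has probability at most $1/(M+1)$. ∎

The substance lies in showing that the trees die out, and do so quickly, for every test of small level.

## 4 Results

### 4.1 From detection to verdict

**Theorem 1 (Reduction).** *Fix a tally with $K\ge3$ and a test of level $\eta\in(0,1]$ on it. Put*

$$\Lambda=(K-1)\min\Big\{\eta^{r/2},\ \eta^{r/(1+r)}e^{\sqrt{2\log(1/\eta)}}\Big\}.$$

*For every integer $1\le M\le1/(2\Lambda)$ the following hold.*

1. *On every testimony the shuffle rule stops almost surely, after at most $4(MK)^3N^{\log(MK)/r}$ calls to the test in expectation. It gives a verdict exactly when the test accepts.*
2. *For every correct set $S$, including $S=\varnothing$, the probability of a wrong verdict under $U_t^S$ is at most $1/(M+1)$.*

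*In particular, some rule gives a verdict whenever the test accepts and errs with probability at most $2\Lambda$.*

The proof is in Appendices A and B. For fixed $K$, $r$ and target error, a test of constant level suffices, and the reduction takes expected polynomial time.

**Proposition 2 (The exponent is optimal).** *Fix rational camp proportions $p_1=p_2\ge\dots\ge p_K>0$ with $K\ge3$, and fix $\varepsilon>0$. There are arbitrarily small $\eta$ such that, for all large admissible $N$, some test of level $\eta$ and some anonymous world have the following property. Every rule that gives a verdict whenever the test accepts errs with probability at least $\eta^{r/(1+r)+\varepsilon}$, even if it knows the world.*

The proof is in Appendix C. For $K$ equal camps the optimal exponent is $(K-2)/(2K-2)$.

### 4.2 When the truth can be certified

Let $P$ be a law of the testimony under which $K\le K_0$ and $r\ge r_0>0$. Since tallies are observed, one can always restrict attention to such questions. Define:

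- $V(\tau)$, the largest probability under $P$ with which a $\tau$-sound rule gives a verdict;
- $\beta(\eta)$, the largest probability under $P$ with which a test of level $\eta$ accepts;
- $\omega=1-\mathrm{TV}(P,P^{\rm sh})$, the overlap between $P$ and its shuffled version $P^{\rm sh}=\sum_tP(t)U_t$.

**Theorem 2 (Jury theorem).** *For every $\tau\in(0,1)$,*

$$\beta\Big(\big(\tau/2K_0\big)^{2/r_0}\Big)\ \le\ V(\tau)\ \le\ \beta(\tau).$$

*Moreover, a rule depending only on $P$ returns the truth with probability at least $1-2K_0\,\omega^{r_0/2}$ in every anonymous world with testimony law $P$.*

*Along any sequence of juries with fixed $K_0$ and $r_0$, there are $\tau\to0$ with $V(\tau)\to1$ if and only if $\omega\to0$.*

*Proof.* For the lower bound, apply Theorem 1 on each permitted tally and abstain on the others. For the upper bound, take $S=\varnothing$. Every verdict is then wrong, so the event that a $\tau$-sound rule gives a verdict is a test of level $\tau$.

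Next take the test $A=\{P>P^{\rm sh}\}$ and write $\eta_t=U_t(A)$. Then

$$P(A^c)+\sum_tP(t)\eta_t=\omega.$$

Apply Theorem 1 on each tally with $\eta_t>0$. By Jensen's inequality, the rule abstains or errs with probability at most $\omega+2(K_0-1)\omega^{r_0/2}\le2K_0\omega^{r_0/2}$.

Finally, the tallies with $\eta_t>\sqrt\omega$ have total probability at most $\sqrt\omega$. Rejecting on them gives $\beta(\sqrt\omega)\ge1-\omega-\sqrt\omega$. Conversely, $\omega\le1-\beta(\tau)+\tau$. Together with the two-sided bound, these inequalities give the equivalence. ∎

When $\omega$ is small, reliabilities follow as well. Each expert's accuracy on these questions is within $2K_0\omega^{r_0/2}$ of its rate of agreement with the verdicts.

### 4.3 One unlabelled question can be enough

For sets of experts $B$ and $G$, let

$$c(B,G)=\frac{|B\cap G|}{N}-\frac{|B||G|}{N^2}$$

be the covariance of their indicators across the jury.

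**Corollary 1.** *Let $G_1,\dots,G_L$ be the camps observed on earlier questions, and fix $\delta>0$ and a tally with $K\ge3$. There is a rule using only these camps such that, for every $S$ with $\max_l|c(S,G_l)|\ge\delta$, it returns the truth under $U_t^S$ with probability at least*

$$1-2K\sqrt{2KL}\;e^{-r\delta^2N}.$$

*Proof.* Accept if some camp $B$ has $|c(B,G_l)|\ge\delta$ for some $l$. By Hoeffding's (1963) inequality for sampling without replacement, the level is at most $2KLe^{-2\delta^2N}$. The observed testimony contains $S$, so it is accepted. Apply Theorem 1. ∎

The correct set of an earlier question, if nonempty, is one of its camps. It therefore suffices that being right now is correlated, with either sign, with being right on one earlier question. The rule need not know which camp was right then.

**Example.** Divide the jury into three fixed groups of equal size. On each question a uniformly chosen group is right, and the others split at random into two equal camps. Every expert is exactly at chance.

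For any fixed real weights, some group holds at most a third of the total weight. When that group is right, it either loses or is in a three-way tie. With uniform tie-breaking, every weighted vote thus errs with probability at least $2/9$, even if its weights are fitted on labels. Corollary 1 with $\delta=1/9$ gives exponentially small error after one unlabelled question.

### 4.4 What labels still add

The next result is exact for every $N$. Fix a tally $t$. In an anonymous world,

$$f(B)=\Pr(\Pi=\pi,\ S=B)$$

is the same for all partitions $\pi$ of tally $t$ that have $B$ as a camp. Likewise, $f(\varnothing)$ is the same for all $\pi$ of that tally. Hence

$$P(\pi)=f(\varnothing)+\sum_{B\in\pi}f(B), \tag{1}$$

and the posterior probability that camp $B$ is right is $f(B)/P(\pi)$.

**Theorem 3 (Exact identification).** *Let $K\ge3$. Two anonymous worlds $f,f'$ have the same testimony probabilities on tally $t$ if and only if there are real numbers $w_e$ and $c_k$ such that, for all sets $B$ whose size occurs in $t$,*

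$$f'(B)-f(B)=c_{|B|}+\sum_{e\in B}w_e,\qquad f'(\varnothing)-f(\varnothing)=-\sum_{i=1}^Kc_{k_i}-\sum_ew_e.$$

*Consequently, $P$ and the at most $N+K$ numbers $\Pr(t,\,e\in S)$ and $\Pr(t,\,|S|=k_i)$ determine the whole posterior on that tally.*

The proof is in Appendix D. The function $f$ can have exponentially many free values, and testimony determines all of them up to a weighted vote.

The remaining ambiguity is real. If $f$ is everywhere positive, adding a small $w_e$ changes the accuracy of expert $e$ without changing $P$. Theorem 2 bounds such changes in terms of the overlap $\omega$.

### 4.5 Robustness

The guarantees extend to approximately anonymous errors.

**Proposition 3.** *Run a $\tau$-sound rule in an arbitrary world. If the law of $\Pi$ given $(t,S)$ always has density at most $\Gamma$ relative to $U_t^S$, the probability of a wrong verdict is at most $\Gamma\tau$. In every world it is at most*

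$$\frac{I+\log2}{\log(1/\tau)},\qquad I=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\Pi\mid t,S)\,\big\|\,U_t^S\big).$$

*Proof.* The first claim is a change of measure. For the second, let $u$ be the error probability. Let $u_0\le\tau$ be the error probability in the anonymous world with the same law of $(t,S)$. Data processing gives $I\ge u\log(1/u_0)-\log2$. ∎

In Corollary 1, with $K,L,r,\delta$ fixed, the error therefore vanishes whenever $I=o(N)$.

## 5 Conclusion

We asked when agreement reveals the truth if experts are neither independent nor reliably competent. Under anonymous errors and with a third camp, certifying the truth is equivalent to detecting that names matter, up to a polynomial change in the error level. Detection can be trained and calibrated on unlabelled questions, and the shuffle rule converts any detector into verdicts.

## Limitations

Anonymity is a substantive assumption. The lineage comparison of Rozza et al. motivates it but does not verify it, and Kim et al. (2025) report family effects in other pools.

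The bounds concern the probability of giving a wrong verdict, not the error conditional on giving one. They need larger juries than nine experts to be informative, although Theorem 3 applies at every size. The necessity in Theorem 2 concerns rules that are sound in all anonymous worlds.

A good test may be hard to learn for an unstructured law of $S$, and the running-time bound is polynomial only for fixed $K$, $r$ and target error. We report no experiments.

## References

- R. Ahlswede and P. Gács (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.* 4.
- R. Ai, Y. Pan, D. Simchi-Levi, M. Tambe and H. Xu (2026). Beyond majority voting: LLM aggregation by leveraging higher-order information. *ICML*.
- J. Besag and P. Clifford (1989). Generalized Monte Carlo significance tests. *Biometrika* 76.
- T. Bonald and R. Combes (2017). A minimax optimal algorithm for crowdsourcing. *NeurIPS*.
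- E. Carlen and D. Cordero-Erausquin (2009). Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geom. Funct. Anal.* 19.
- X. Chen, A. Rambachan and E. Tamer (2026). Partial identification from LLM prompts. arXiv:2606.15031.
- A. P. Dawid and A. M. Skene (1979). Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics* 28.
- N. Egami and S. Shin (2026). Debiased inference for AI-generated data without gold-standard labels. arXiv:2608.18294.
- Y. Filmus, R. O'Donnell and X. Wu (2018). A log-Sobolev inequality for the multislice, with applications. arXiv:1809.03546.
- C. Gao, Y. Lu and D. Zhou (2016). Exact exponent in optimal rates for crowdsourcing. *ICML*.
- M. Gorbett, S. Shaham and S. Jana (2026). Decomposing and detecting shared error across models. arXiv:2611.38906.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
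- A. Hyvärinen and H. Morioka (2017). Nonlinear ICA of temporally dependent stationary sources. *AISTATS*.
- A. Jaffe, E. Fetaya, B. Nadler, T. Jiang and Y. Kluger (2016). Unsupervised ensemble learning with dependent classifiers. *AISTATS*.
- H. Jeong and H. W. Chung (2023). Recovering top-two answers and confusion probability in multi-choice crowdsourcing. *ICML*.
- D. Kim, J. Lee and H. W. Chung (2021). A worker-task specialization model for crowdsourcing. arXiv:2111.12550.
- E. Kim, A. Garg, K. Peng and N. Garg (2025). Correlated errors in large language models. *ICML*.
- G. Kohli (2026). Nine judges, two effective votes. arXiv:2605.29800.
- K. Ladha (1992). The Condorcet jury theorem, free speech, and correlated votes. *Amer. J. Polit. Sci.* 36.
- T.-Y. Lee and H.-T. Yau (1998). Logarithmic Sobolev inequality for some models of random walks. *Ann. Probab.* 26.
- C. Nair and Y. N. Wang (2016). Evaluating hypercontractivity parameters using information measures. *ISIT*.
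- D. Prelec, H. S. Seung and J. McCoy (2017). A solution to the single-question crowd wisdom problem. *Nature* 541.
- A. Rozza, D. Mambelli, S. Motta and J. Taresch (2026). A jury, not an electorate: label-free reliability estimation for ensembles of language models. arXiv:2610.21085.
- J. Salez (2020). A sharp log-Sobolev inequality for the multislice. arXiv:2004.05833.
- N. Shah, S. Balakrishnan and M. Wainwright (2016). A permutation-based model for crowd labeling. arXiv:1606.09632.
- Y. Suh and D. Bolt (2010). Nested logit models for multiple-choice item response data. *Psychometrika* 75.
- D. Zhou, Q. Liu, J. Platt, C. Meek and N. Shah (2015). Regularized minimax conditional entropy for crowdsourcing. arXiv:1503.07240.

## Appendix A. An inequality for random disjoint sets

Write $d(x\|p)$ for the binary Kullback–Leibler divergence.

**Lemma 1.** *For probability vectors $(x,y,z)$ and $(p,q,r)$,*

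$$\frac{1+r}{2}\big[d(x\|p)+d(y\|q)\big]\le \mathrm{KL}\big((x,y,z)\,\|\,(p,q,r)\big).$$

*Proof.* If one of $p,q,r$ vanishes, the claim follows from data processing. By continuity we may otherwise assume that all six numbers are positive and $p\ne q$.

Put $\lambda=(1+r)/2$ and $b=1-\lambda=(p+q)/2$. Let $F(x,y)$ be the right side minus the left side, with $z=1-x-y$. Both $F$ and its gradient vanish at $(p,q)$.

*Step 1: critical points with $z\ge r$ have $F=0$.* The Hessian of $F$ is $\Sigma^{-1}-\lambda\,\mathrm{diag}(\Sigma)^{-1}$, where

$$\Sigma=\begin{pmatrix}x(1-x)&-xy\\-xy&y(1-y)\end{pmatrix}.$$

It is positive semidefinite when $\lambda(1+\rho)\le1$, and positive definite when this inequality is strict. Here

$$\rho^2=\frac{xy}{(1-x)(1-y)}=\frac{xy}{z+xy}\le\Big(\frac{1-z}{1+z}\Big)^2,$$

with strict inequality if $x\neq y$. Thus $\lambda(1+\rho)\le(1+r)/(1+z)$.

It follows that $(p,q)$ is a nondegenerate local minimum and that $F$ is convex on $\{z\ge r\}$. Every critical point in this convex region has the same value as $(p,q)$.

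*Step 2: critical points with $z<r$ have $F\le0$.* Put $\theta=z/r<1$. The critical equations are

$$b\log\frac xp+\lambda\log\frac{1-x}{1-p}=\log\theta=b\log\frac yq+\lambda\log\frac{1-y}{1-q}.$$

Substituting them into $F$, and then using their sum, gives

$$F=\log\theta-\lambda\log\frac{(1-x)(1-y)}{(1-p)(1-q)}=b\log\frac{xy}{pq}-\log\theta.$$

The identity $z+xy=(1-x)(1-y)$ therefore becomes

$$r\theta+pq\,(\theta e^{F})^{1/b}=(r+pq)(\theta e^{-F})^{1/\lambda}. \tag{2}$$

By the weighted arithmetic–geometric mean inequality, $r\theta+pq\,\theta^{1/b}\ge(r+pq)\theta^s$, where

$$s=\frac{r+pq/b}{r+pq}\le\frac{r+b}{r+b^2}=\frac1\lambda.$$

The inequality for $s$ uses $pq\le b^2$ and $1/b>1$. Since $\theta<1$, we have $\theta^s\ge\theta^{1/\lambda}$. If $F$ were positive, the left side of (2) would thus exceed the right side.

*Step 3: $F$ is nowhere negative.* For fixed $x$,

$$F_{yy}=\frac by+\frac1z-\frac{\lambda}{1-y}>0,$$

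and $F_y$ runs from $-\infty$ to $+\infty$. Hence $\phi(x)=\min_yF(x,y)$ is smooth on $(0,1)$. Its critical values are critical values of $F$, so they are nonpositive.

By Step 1, $\phi(p)=0$ is a strict local minimum. If $\phi(x_1)<0$, the maximum of $\phi$ between $p$ and $x_1$ would be a positive critical value. This is a contradiction. ∎

**Lemma 2.** *Let $(X,Y)$ be a uniform pair of disjoint subsets of an $N$-set, of sizes $k$ and $l$, and let $r=1-(k+l)/N$. For nonnegative $f,g$,*

$$\mathbb E f(X)g(Y)\le C\,\|f(X)\|_s\,\|g(Y)\|_s$$

*holds in each of the following cases:*

- *(a) $s=2-r$ and $C=1$;*
- *(b) $s=2/(1+r-\varepsilon)$ and $C=e^{1/(2\varepsilon)}$, for any $0<\varepsilon<r$.*

*Proof.* For a law $Q$ on such pairs, let $D$ be its divergence from uniform. Let $\Delta$ be the sum of the divergences of its two marginals from uniform. It suffices to prove

$$\Delta/s\le D+\log C\quad\text{for every }Q. \tag{3}$$

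Indeed, take $Q$ with density proportional to $f(X)g(Y)$. Then

$$\log\mathbb E fg=\mathbb E_Q\log f+\mathbb E_Q\log g-D\le\log\|f\|_s+\log\|g\|_s+\Delta/s-D,$$

by the variational formula for divergence applied to each marginal.

*Revealing one element.* Put $m=N-k-l$, $p=k/N$ and $q=l/N$. Draw $(X,Y)\sim Q$ and an independent uniform element $e$. Reveal $e$ and whether it lies in $X$, in $Y$ or in neither. For a given $e$, call these probabilities $(x_e,y_e,z_e)$. Their average over $e$ is $(p,q,r)$.

Let $D',\Delta',r'$ refer to the conditional law on the remaining $N-1$ elements, and set

$$D_0=\mathbb E_e\,\mathrm{KL}\big((x_e,y_e,z_e)\|(p,q,r)\big),\qquad \Delta_0=\mathbb E_e\big[d(x_e\|p)+d(y_e\|q)\big].$$

Then

$$D=D_0+\mathbb ED',\qquad \Delta\le\Delta_0+\mathbb E\Delta',\qquad(1+r)\Delta_0\le2D_0,\qquad\Delta_0\le2\log2. \tag{4}$$

The first relation is the chain rule. The second is the chain rule for each marginal followed by convexity, since we condition on more than membership in that set. The third is Lemma 1. The fourth holds because $\mathbb E_ed(x_e\|p)$ is at most the binary entropy of $p$, and likewise for $q$.

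*Part (a).* We use induction on $N$. If one of $k,l,m$ is zero, data processing suffices. Otherwise let $Z$ be the event that $e$ lies in neither set, so that $r'=(m-\mathbf 1_Z)/(N-1)$.

The event $Z$ has probability $r$ given any $(X,Y)$. Conditionally on $Z$, the triple $(X,Y,e)$ therefore still has divergence $D$ from its counterpart under the uniform law. The chain rule, starting with $e$, gives $\mathbb E[D'\mid Z]\le D$. Consequently

$$\mathbb E[r'D']\ge\frac{m(D-D_0)-rD}{N-1}=rD-\frac{m}{N-1}D_0.$$

By (4) and the induction hypothesis,

$$\Delta\le\frac{2D_0}{1+r}+\mathbb E[(2-r')D']\le(2-r)D-\Big(\frac{2m}{N+m}-\frac m{N-1}\Big)D_0.$$

The bracket is nonnegative because $m\le N-2$. This proves (3) in case (a).

*Part (b).* Put $u=r-\varepsilon$, and keep $u$ fixed while revealing all elements in random order. Let $r_n$ be the share of elements in neither set when $n$ elements remain. At that stage, (4) gives

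$$(1+u)\Delta_0\le2D_0+2\log2\,(u-r_n)_+.$$

Summing over the stages,

$$(1+u)\Delta\le2D+2\log2\sum_{n=1}^N\mathbb E(u-r_n)_+.$$

Whatever $Q$ is, $r_n$ is the mean of $n$ draws without replacement from a binary population with mean $r$. Hoeffding's inequality gives $\Pr(r_n\le r-v)\le e^{-2nv^2}$. The last sum is therefore at most

$$\int_\varepsilon^\infty\sum_{n\ge1}e^{-2nv^2}\,dv\le\int_\varepsilon^\infty\frac{dv}{2v^2}=\frac1{2\varepsilon}.$$

Thus $(1+r-\varepsilon)\Delta\le2D+1/\varepsilon$, which is (3) in case (b). ∎

## Appendix B. Proof of Theorem 1

Let $(B_1,\dots,B_K)$ be a uniform ordered partition with $|B_i|=k_i$, and let $\Pi$ be its unordered version. Given $B_i=B$, the law of $\Pi$ is $U_t^B$. For every pair $i\ne j$, the share of experts outside $B_i\cup B_j$ is at least $r$.

On functions of sets whose sizes occur in $t$, define

$$Tf(B)=\mathbb E_{\Pi\sim U_t^B}\Big[A(\Pi)\sum_{B'\in\Pi,\ B'\ne B}f(B')\Big].$$

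The expected size of generation $n$ in the tree of $B$ is $(MT)^n\mathbf 1(B)$. All functions below are nonnegative.

**Step 1: trees die out on average.** Let $(s,C)$ be either pair from Lemma 2. Both apply to $(B_i,B_j)$ with the present $r$, by monotonicity of norms.

Since $0\le A\le1$ and $\mathbb EA\le\eta$, Hölder's inequality and Lemma 2 give

$$\begin{aligned}\mathbb E[A(\Pi)g(B_i)f(B_j)]&\le\eta^{1-s/2}\Big(\mathbb E\,g(B_i)^{2/s}f(B_j)^{2/s}\Big)^{s/2}\\&\le C\eta^{1-s/2}\,\|g(B_i)\|_2\|f(B_j)\|_2.\end{aligned}$$

In case (a) the coefficient is $\eta^{r/2}$. In case (b) it is at most $e^{1/(2\varepsilon)}\eta^{r/(1+r)-\varepsilon}$. The choice $\varepsilon=(2\log(1/\eta))^{-1/2}$ turns this into

$$\eta^{r/(1+r)}e^{\sqrt{2\log(1/\eta)}}.$$

If this choice has $\varepsilon\ge r$, the displayed quantity is at least one, and Cauchy–Schwarz gives the same bound. The coefficient may therefore be taken to be $\Lambda/(K-1)$.

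Use the inner product $\langle g,f\rangle=\sum_i\mathbb E\,g(B_i)f(B_i)$. The $K\times K$ matrix with zero diagonal and ones elsewhere has norm $K-1$. Summing over $i\ne j$ thus yields $\langle g,Tf\rangle\le\Lambda\|g\|\|f\|$. As $M\Lambda\le1/2$,

$$\|(MT)^n\mathbf 1\|\le\sqrt K\,2^{-n}. \tag{5}$$

**Step 2: from an average root to every root.** Write $[f]_s=\max_i\|f(B_i)\|_s$. By duality, Lemma 2(a) says that conditional expectation from $B_j$ to $B_i$ is a contraction from $L^{2-r}$ to $L^{(2-r)/(1-r)}$.

For $s\ge2$, apply this to $f^{s/(2-r)}$ and use Jensen's inequality. The same operator is then a contraction from $L^s$ to $L^{s/(1-r)}$. Since $A\le1$,

$$[Tf]_{s/(1-r)}\le(K-1)[f]_s.$$

Let $J=\lceil(\log N)/r\rceil$, so that $2(1-r)^{-J}\ge N$. There are at most $2^N$ sets of each size, so $\max f\le2[f]_N$. Combining these facts with (5), for every $B$ and $n\ge0$,

$$(MT)^{J+n}\mathbf 1(B)\le2\sqrt K\,\big(M(K-1)\big)^J\,2^{-n}.$$

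**Step 3: cost and error.** Each node has at most $M(K-1)$ children, and $M(K-1)\ge2$. Generations $0,\dots,J-1$ therefore contain at most $(M(K-1))^J$ nodes in total. By Step 2, every tree has expected size at most

$$(1+4\sqrt K)(MK)^J\le3K(MK)^J.$$

In particular, it is almost surely finite.

There are $K$ roots, each node makes $M$ calls, and one call is made on the observed testimony. The expected total is at most

$$4(MK)^{J+2}\le4(MK)^3N^{\log(MK)/r}.$$

Proposition 1 now gives the error bound for nonempty $S$. If $S=\varnothing$, the rule gives a verdict with probability at most $\eta\le\Lambda\le1/(2M)\le1/(M+1)$.

For the final assertion take $M=\lfloor1/(2\Lambda)\rfloor$. If this is zero, then $2\Lambda>1$ and any verdict will do. ∎

## Appendix C. Proof of Proposition 2

Put $p=p_1=(1-r)/2$ and fix a set $G$ of $\lfloor N/2\rfloor$ experts. For $|B|=pN$, let $\xi(B)$ be $|B\cap G|$ standardised to mean zero and variance one under the uniform law.

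By the central limit theorem for the multivariate hypergeometric distribution, $(\xi(B_1),-\xi(B_2))$ converges to a standard normal pair with correlation

$$\rho=\frac p{1-p}=\frac{1-r}{1+r}.$$

As $u\to\infty$, the probability that both limiting coordinates exceed $u$ is

$$\gamma_u=\exp\Big(-\frac{u^2}{1+\rho}+o(u^2)\Big)=\exp\Big(-\frac{(1+r)u^2}{2}+o(u^2)\Big).$$

Let the test accept when two camps $B,B'$ of size $pN$ satisfy $\xi(B)\ge u$ and $\xi(B')\le-u$. For fixed $u$ and large $N$,

$$\gamma_u/2\le U_t(A)\le K^2\gamma_u=:\eta.$$

Let $S$ be uniform on $\mathcal F=\{B:|B|=pN,\ |\xi(B)|\ge u\}$, and draw $\Pi$ from $U_t^S$. The density $\mu$ of $\mathcal F$ among sets of that size converges to a limit of the form $\exp(-u^2/2+o(u^2))$.

If $j\le K$ camps have size $pN$, then for every camp $B\in\mathcal F$ of a partition $\pi$,

$$\Pr(\Pi=\pi,\ S=B)=\frac{U_t(\pi)}{j\mu}.$$

Every accepted partition has at least two camps in $\mathcal F$, and a verdict misses at least one of them. The error is therefore at least

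$$\frac{U_t(A)}{K\mu}=\exp\Big(-\frac{ru^2}{2}+o(u^2)\Big)=\eta^{r/(1+r)+o(1)}.$$

Choose $u$ large, and then $N$ large. ∎

## Appendix D. Proof of Theorem 3

A difference of the stated form leaves (1) unchanged. Conversely, suppose that $h=f'-f$ satisfies

$$h(\varnothing)+\sum_{B\in\pi}h(B)=0\quad\text{for every }\pi\text{ of tally }t. \tag{6}$$

Fix distinct experts $i,j$. For a set $C$ avoiding both, with $|C|=k_u-1$ for some $u$, put

$$\delta(C)=h(C\cup\{i\})-h(C\cup\{j\}).$$

Let $C,C'$ be disjoint such sets, of sizes $k_u-1$ and $k_v-1$ with $u\ne v$. Some partition of tally $t$ contains both $C\cup\{i\}$ and $C'\cup\{j\}$. Exchanging $i$ and $j$ in it and subtracting the two instances of (6) gives $\delta(C)=\delta(C')$.

Now let two sets of size $k_u-1$ differ by one exchange, and choose $v\ne u$. Their union has $k_u$ elements. Outside this union and $\{i,j\}$ there remain

$$N-2-k_u\ge k_v-1$$

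experts, because there is a third camp. Both sets are therefore disjoint from a common $C'$, so they have the same value of $\delta$.

Exchanges connect all sets of a given size, and disjoint pairs connect the different sizes. Thus $\delta$ is a constant $\delta_{ij}$.

Since $k_u-1\le N-3$, we can choose $C$ to avoid any three experts $i,j,l$. This gives $\delta_{ij}+\delta_{jl}=\delta_{il}$, and clearly $\delta_{ji}=-\delta_{ij}$. Hence $\delta_{ij}=w_i-w_j$ for some weights $w$. The function $h(B)-\sum_{e\in B}w_e$ is invariant under exchanges, so it equals a constant $c_{|B|}$. Equation (6) then gives $h(\varnothing)$.

For the last claim, let $n(B)>0$ count the partitions of tally $t$ that have $B$ as a camp. Then $\Pr(t,S=B)=n(B)f(B)$. If two worlds agree on the listed averages, then for all $e$ and $i$,

$$\sum_{B\ni e}n(B)h(B)=0,\qquad\sum_{|B|=k_i}n(B)h(B)=0.$$

Multiply these equations by $w_e$ and $c_k$, respectively, and sum over the experts and the distinct sizes. The result is

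$$\sum_{B\ne\varnothing}n(B)h(B)^2=0.$$

So $h$ vanishes on every nonempty set, and by (6) also on the empty set. ∎
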